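\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\mathcal{X}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A One-Martingale Proof of Optimistic Regret Bounds in\\ Adversarial Markov Decision Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Adversarial Markov Decision Process (AMDP) the costs change between episodes, and a learner who can predict them should suffer less regret.
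Moon and Hashemi showed that their algorithm OREPS-OPIX has this property with high probability under bandit feedback.
Their proof splits the regret into four terms and relies on a Bernstein-type inequality applied to each layer of the process.
We give a short proof of their main theorem from one mirror descent inequality and one application of the Azuma--Hoeffding inequality.
It needs no variance computation, no concentration lemma for implicit exploration, and no union bound.
The resulting bound has an explicit constant and omits two terms of the original.
As an extension, we show that the same algorithm attains a square-root rate, which answers a question left open in their work.
\end{abstract}

\section{Introduction}

Episodic reinforcement learning concerns an agent that repeatedly traverses a Markov Decision Process and pays a cost at each step. In the adversarial model the cost function $c_t$ may differ in every episode $t$, and under bandit feedback the agent sees it only along its own trajectory. Performance is measured by the regret $\reg_T$ over $T$ episodes against a fixed policy. Worst-case guarantees \cite{zimin2013,jin2020} do not improve when the costs are predictable.

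Moon and Hashemi \cite{moon2024} therefore supply the agent with predictors $M_t\le c_t$ and bound the regret in terms of the errors $\sigma_t=c_t-M_t$. Their main result \cite[Theorem 3]{moon2024} concerns episodes of length $L$. It asserts that, for a suitable stepsize and exploration parameter, OREPS-OPIX satisfies
\begin{equation}\label{eq:original}
\reg_T=\tO\Bigg(\sqrt{\sum_{t=1}^T\|\sigma_t\|_1^2}
+\Big(L\max_t\|\sigma_t\|_\infty\Big)^{1/4}\Big(\sum_{t=1}^T\big(\|\sigma_t\|_\infty^2+\|\sigma_t\|_1\big)\Big)^{3/4}\Bigg)
\end{equation}
with probability at least $1-\delta$, where $\tO$ suppresses logarithmic factors. The longest part of their proof is a variance-sensitive estimate for the comparator's estimated cost.

We observe that this estimate can be dispensed with. The range of the cost estimator alone already yields \eqref{eq:original}, including its dependence on $L$ and $\max_t\|\sigma_t\|_\infty$. Our contributions are as follows.
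\begin{itemize}
\item We prove \eqref{eq:original} for the same algorithm under the same assumptions (Theorem~\ref{thm:main}). The whole estimation error is treated as one martingale plus its drift, and the only external result used is the Azuma--Hoeffding inequality.
\item The proof shows that the square-root term and the summands $\|\sigma_t\|_\infty^2$ can be deleted from \eqref{eq:original}.
\item Separately, we show that a finer estimate of one exponential moment improves the exponent $3/4$ to $1/2$ (Theorem~\ref{thm:sqrt}).
\end{itemize}

\section{Background and Related Work}\label{sec:back}

We first recall the model of \cite{zimin2013,moon2024}.
\begin{definition}
An episodic loop-free AMDP $\mdp$ has a finite action set $\act$ and a finite state set $\st$, divided into layers $\st_0,\dots,\st_L$ of which the first and last are singletons. A fixed, known transition kernel leads from each layer to the next. Episode $t$ has a cost function $c_t$ with values in $[0,1]$.
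\end{definition}
Vectors are indexed by the pairs $(x,a)$ with $x\notin\st_L$. Products, quotients, functions and inequalities of vectors are taken coordinatewise.

\paragraph{Occupancy measures.}
The occupancy measure of a policy lists the probability that it visits each pair. It is thus a probability vector on each of the $L$ nonterminal layers. These measures form a polytope $\Delta(\mdp)$, and $\rho\in\Delta(\mdp)$ is realized by the policy $\pi(a|x)\propto\rho(x,a)$. The regret of $\rho_1,\dots,\rho_T$ against a fixed $\rho^*\in\Delta(\mdp)$, such as the best one for a given cost sequence, is
\[
\reg_T=\sum_{t=1}^T\ip{\rho_t-\rho^*}{c_t}.
\]
The OREPS method \cite{zimin2013} runs mirror descent on $\Delta(\mdp)$ with the divergence
\[
D(p\|q)=\sum_{x,a}\Big(p(x,a)\log\frac{p(x,a)}{q(x,a)}-p(x,a)+q(x,a)\Big)\ge0 .
\]

\paragraph{Learning with predictors.}
Optimistic mirror descent is due to \cite{chiang2012,rakhlin2013}, and the single-projection form used here to \cite{joulani2017}. Wei and Luo \cite{wei2018} center bandit estimators at a predictor. As discussed in \cite{wei2020}, the usual entropic analysis then needs a lower bound on the centered estimate. In our setting $M_t\le c_t$ provides one. Log-barrier algorithms for AMDPs achieve small-loss bounds with high probability \cite{lee2020}, and second-order and path-length bounds in expectation \cite{li2026}. Those results do not cover OREPS-OPIX.

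\paragraph{High-probability analysis.}
Implicit exploration was introduced in \cite{kocak2014}. Neu \cite{neu2015} analyzed it through a dedicated concentration lemma, applied both to the comparator and to the total estimated loss. Jin et al.\ \cite{jin2020} carried this method to AMDPs, where it remains in use (see, e.g., \cite{zuo2026}). The Bernstein-type step of \cite{moon2024} plays the role of that lemma.

We follow instead the older pattern of stochastic mirror descent \cite{nemirovski2009}, in which the noise is paired with the difference between iterate and comparator. Range-based concentration for importance-weighted estimates is also familiar (see, e.g., \cite{seldin2011}). Our contribution is to show that these elementary ideas recover all of \eqref{eq:original}.

We use the Azuma--Hoeffding inequality \cite{hoeffding1963,azuma1967} in the following form. Let $(\xi_t)$ be adapted to a filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Suppose that $\xi_t$ lies in an interval of length $2b_t$ whose endpoints are $\F_{t-1}$-measurable. Then for each fixed $\lambda>0$, with probability at least $1-\delta$,
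\begin{equation}\label{eq:azuma}
\sum_{t=1}^T\xi_t\le\sum_{t=1}^T\E_{t-1}\xi_t+\frac{\log(1/\delta)}{\lambda}+\frac{\lambda}{2}\sum_{t=1}^Tb_t^2 .
\end{equation}
Indeed, Hoeffding's lemma gives $\E_{t-1}\exp\big(\lambda(\xi_t-\E_{t-1}\xi_t)-\lambda^2b_t^2/2\big)\le1$, and one applies Markov's inequality to the product of these exponentials.

\section{Optimistic Learning with Residual Costs}\label{sec:alg}

We now describe OREPS-OPIX \cite{moon2024}. Let $\F_t$ be the history at the end of episode $t$. The vectors $c_t$ and $M_t$ may be given in advance or, more generally, be $\F_{t-1}$-measurable. As in \cite{moon2024}, we assume throughout that the predictors are optimistic: $0\le M_t\le c_t$, so that $\sigma_t\ge0$.

The algorithm has parameters $\eta,\gamma>0$. It starts with $M_1=0$ and with $\rho_1$ uniform on each layer. In episode $t$ it follows the policy $\pi_t(a|x)\propto\rho_t(x,a)$. With $I_t$ denoting the indicator vector of the $L$ visited pairs, it forms the estimator
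\begin{equation}\label{eq:estimator}
\hat c_t=M_t+z_t,\qquad z_t=\frac{\sigma_tI_t}{\rho_t+\gamma},
\end{equation}
and performs the update
\begin{equation}\label{eq:update}
\rho_{t+1}=\argmin_{\rho\in\Delta(\mdp)}\ \eta\ip{\rho}{\hat c_t+M_{t+1}-M_t}+D(\rho\|\rho_t).
\end{equation}
For $t\ge2$ we have $\rho_t\in\Delta(\mdp)$ and hence $\E_{t-1}I_t=\rho_t$. The uniform vector $\rho_1$ need not be an occupancy measure, so we do not use this identity for $t=1$.

The residual $z_t$ is nonnegative, is at most $\sigma_t/\gamma$, and has at most $L$ nonzero entries. Nonnegativity lets the standard OREPS computation \cite{zimin2013} go through with predictors, as the following deterministic lemma records.

\begin{lemma}\label{lem:path}
For all $\eta,\gamma>0$ and $\rho^*\in\Delta(\mdp)$, every run of OREPS-OPIX satisfies
\[
\reg_T\le\frac{L\log(|\st||\act|)}{\eta}+\frac\eta2\sum_{t=1}^T\ip{\rho_t}{z_t^2}+\sum_{t=1}^T\xi_t,
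\qquad\text{where }\ \xi_t=\ip{\rho_t-\rho^*}{\sigma_t-z_t}.
\]
\end{lemma}

\section{Optimistic Regret Bound}\label{sec:main}

Fix $\delta\in(0,1)$ and put $\iota=\log(e|\st||\act|/\delta)\ge1$. Let $B,S>0$ be constants such that, almost surely,
\[
\max_t\|\sigma_t\|_\infty\le B,\qquad\sum_{t=1}^T\|\sigma_t\|_1\le S .
\]

\begin{theorem}[Bandit -- High probability]\label{thm:main}
Let $\gamma=(\iota LB/S)^{1/4}$ and $\eta=\gamma^3/B$. For each $\rho^*\in\Delta(\mdp)$, with probability at least $1-\delta$, OREPS-OPIX satisfies
\[
\reg_T\le5\,(\iota LB)^{1/4}S^{3/4}.
\]
\end{theorem}

In \cite{moon2024} the error norms are treated as known numbers when the parameters are tuned. Taking $B$ and $S$ to be their exact values gives
\[
\reg_T\le5\,\iota^{1/4}\Big(L\max_t\|\sigma_t\|_\infty\Big)^{1/4}\Big(\sum_{t=1}^T\|\sigma_t\|_1\Big)^{3/4},
\]
which implies \eqref{eq:original}. If all errors vanish, then any $B,S>0$ are admissible and the bound can be made arbitrarily small. The theorem requires no lower bound on $T$ or $S$, and no upper bound on $\eta$ or $\gamma$.

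\paragraph{Proof highlights.}
We apply \eqref{eq:azuma} once, to the sequence $\xi_t$ of Lemma~\ref{lem:path}. After the first episode its total drift is at most $\gamma S$. Since $z_t$ is $L$-sparse and bounded by $\sigma_t/\gamma$, its fluctuations are of order $\sqrt{\iota LBS}/\gamma$. For the chosen $\eta$, the other two terms of the lemma are at most of this order too. Balancing
\[
\gamma S\qquad\text{against}\qquad\sqrt{\iota LBS}/\gamma
\]
gives exactly $(\iota LB)^{1/4}S^{3/4}$. The complete argument is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Extension}\label{sec:ext}

Moon and Hashemi ask whether their worst-case rate $T^{3/4}$ can be lowered to $\sqrt T$. A different tuning of the same algorithm achieves this.

\begin{theorem}[Bandit -- High probability -- Square-root rate]\label{thm:sqrt}
Let $\gamma=\sqrt{\iota LB/S}$ and $\eta=2\gamma/B$. For each $\rho^*\in\Delta(\mdp)$, with probability at least $1-\delta$, OREPS-OPIX satisfies
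\[
\reg_T\le6\sqrt{\iota LBS}+2\iota LB .
\]
\end{theorem}

The values $B=1$ and $S=|\st||\act|T$ are always admissible, and they give $\tO(\sqrt{L|\st||\act|T})$ regret. The proof uses Neu's insight \cite{neu2015} that the downward bias of implicit exploration pays for the variance, together with his coupling of $\eta$ and $\gamma$. We apply it to the whole regret of an episode, so that one supermartingale again suffices. Theorem~\ref{thm:main} does not depend on this result.

\section{Conclusion}

The high-probability optimistic regret bound for OREPS-OPIX follows from a standard mirror descent computation and a single range-based martingale bound. Variance information is needed only in our proof of the faster rate. Like the original result, both theorems assume optimistic predictors and parameters tuned to the size of the errors. It would be interesting to remove these two requirements with an equally short argument.

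\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:path}}\label{app:lemma}

Put $q_t=\rho_te^{-\eta z_t}$. Up to a constant, the objective in \eqref{eq:update} equals $\eta\ip{\rho}{M_{t+1}}+D(\rho\|q_t)$. First-order optimality gives\footnote{Pairs that no policy can visit vanish on all of $\Delta(\mdp)$ and are omitted from the inner product with the logarithm. On all other pairs the iterates are positive, because $s\log s$ has slope $-\infty$ at $0$.}
\[
\eta\ip{\rho_{t+1}-\rho^*}{M_{t+1}}
\le\Big\langle\rho^*-\rho_{t+1},\log\frac{\rho_{t+1}}{q_t}\Big\rangle
=D(\rho^*\|q_t)-D(\rho^*\|\rho_{t+1})-D(\rho_{t+1}\|q_t).
\]
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
\[
D(\rho^*\|q_t)-D(\rho^*\|\rho_t)
=\eta\ip{\rho^*}{z_t}+\ip{\rho_t}{e^{-\eta z_t}-1}
\le-\eta\ip{\rho_t-\rho^*}{z_t}+\frac{\eta^2}{2}\ip{\rho_t}{z_t^2}.
\]
We have $M_1=0$, and we may take $M_{T+1}=0$ because it does not affect $\rho_1,\dots,\rho_T$. Adding the two displays, summing over $t$, and using $D\ge0$, we obtain
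\[
\sum_{t=1}^T\ip{\rho_t-\rho^*}{M_t+z_t}\le\frac{D(\rho^*\|\rho_1)}{\eta}+\frac\eta2\sum_{t=1}^T\ip{\rho_t}{z_t^2}.
\]
The left side is $\reg_T-\sum_t\xi_t$. As $\rho_1$ is uniform on each layer, $D(\rho^*\|\rho_1)\le L\log(|\st||\act|)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\iota LB=\gamma^4S$, the claim is that $\reg_T\le5\gamma S$.

\emph{Range.} Let $b_t=\sqrt L\,\|\sigma_t\|_2/\gamma$. The entries of $\rho_t$ and $\rho^*$ lie in $[0,1]$. The vector $z_t$ satisfies $0\le z_t\le\sigma_t/\gamma$ and has at most $L$ nonzero entries. By Cauchy--Schwarz and $\|\sigma_t\|_2^2\le B\|\sigma_t\|_1$,
\begin{equation}\label{eq:range}
|\ip{\rho_t-\rho^*}{z_t}|\le b_t,\qquad
\ip{\rho_t}{z_t^2}\le\frac{b_t^2}{L},\qquad
\sum_{t=1}^Tb_t^2\le\frac{LBS}{\gamma^2}\le(\gamma S)^2 .
\end{equation}
In particular, $\xi_t$ lies within $b_t$ of the $\F_{t-1}$-measurable number $\ip{\rho_t-\rho^*}{\sigma_t}$.

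\emph{Drift.} For $t\ge2$, the relations $\E_{t-1}I_t=\rho_t$ and $\sigma_t\ge0$ give
\[
\E_{t-1}\xi_t=\Big\langle\rho_t-\rho^*,\frac{\gamma\sigma_t}{\rho_t+\gamma}\Big\rangle\le\gamma\|\sigma_t\|_1 .
\]
For $t=1$ we have $\ip{\rho_1}{\sigma_1}\le\min\{LB,S\}\le(LB)^{1/4}S^{3/4}\le\gamma S$, so $\xi_1\le\gamma S+b_1\le2\gamma S$. Hence $\sum_t\E_{t-1}\xi_t\le3\gamma S$.

\emph{Conclusion.} Insert \eqref{eq:azuma} with $\lambda=\eta/L$ into Lemma~\ref{lem:path} and use \eqref{eq:range}. With probability at least $1-\delta$,
\[
\reg_T\le\frac{\iota L}{\eta}+\frac\eta L\sum_{t=1}^Tb_t^2+3\gamma S
\le\frac{\iota L}{\eta}+\frac{\eta BS}{\gamma^2}+3\gamma S .
\]
For $\eta=\gamma^3/B$, each of the first two terms on the right equals $\gamma S$. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}

Since $\rho_tz_t\le B$ and $\eta=2\gamma/B$, we have $\frac\eta2\rho_tz_t^2\le\gamma z_t$. Lemma~\ref{lem:path} therefore gives
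\[
\reg_T\le\frac{\iota LB}{2\gamma}+\sum_{t=1}^T\zeta_t,\qquad
\zeta_t=\ip{\rho_t-\rho^*}{\sigma_t}+\ip{I_t}{w_t},\qquad
w_t=\frac{\sigma_t(\rho^*-\rho_t+\gamma)}{\rho_t+\gamma}.
\]
The vector $w_t$ is $\F_{t-1}$-measurable, and its definition yields, coordinatewise,
\[
(\rho_t-\rho^*)\sigma_t+\rho_tw_t=\gamma(\sigma_t-w_t),\qquad
w_t\ge-\sigma_t,\qquad
|w_t|\le\frac{B(1+\gamma)}{\rho_t+\gamma}.
\]
Define $\lambda$ by $1/\lambda=LB(1+1/\gamma)$. The third relation gives $\lambda L|w_t|\le1$ and $\rho_t|w_t|\le B$. As $\lambda LB\le\gamma$, the second relation then gives $\lambda L\rho_tw_t^2\le\gamma|w_t|\le\gamma(w_t+2\sigma_t)$. Adding the first relation, we get
\begin{equation}\label{eq:cancel}
(\rho_t-\rho^*)\sigma_t+\rho_tw_t+\lambda L\rho_tw_t^2\le3\gamma\sigma_t .
\end{equation}
Because $I_t$ has exactly $L$ ones, $|\lambda\ip{I_t}{w_t}|\le1$ and $\ip{I_t}{w_t}^2\le L\ip{I_t}{w_t^2}$. We now use $e^s\le1+s+s^2$ for $|s|\le1$, then $1+s\le e^s$, and finally \eqref{eq:cancel}. For $t\ge2$ this yields
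\[
\E_{t-1}e^{\lambda\zeta_t}
\le\exp\Big(\lambda\ip{\rho_t-\rho^*}{\sigma_t}+\lambda\ip{\rho_t}{w_t}+\lambda^2L\ip{\rho_t}{w_t^2}\Big)
\le e^{3\lambda\gamma\|\sigma_t\|_1}.
\]
Thus $\exp\big(\lambda\sum_{t=2}^T(\zeta_t-3\gamma\|\sigma_t\|_1)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_{t=2}^T\zeta_t\le3\gamma S+\log(1/\delta)/\lambda$. Moreover $\zeta_1\le LB+1/\lambda\le2/\lambda$, and $2+\log(1/\delta)\le2\iota$. On this event,
\[
\reg_T\le\frac{\iota LB}{2\gamma}+3\gamma S+2\iota LB\Big(1+\frac1\gamma\Big)
=\frac{11}{2}\sqrt{\iota LBS}+2\iota LB ,
\]
which proves the theorem. \qed

\end{document}
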